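# Transmit Energy in Wireless Federated Learning with Feedback Equals One-Bit Polling Complexity up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air computation lets the devices in federated learning (FL) transmit simultaneously, and channel noise protects their privacy when they use little energy. Most designs optimize power within a fixed family of schemes, which leaves open how much energy a learning task itself requires. We answer this question, up to polylogarithmic factors, for every task on a Gaussian multiple-access channel with known static gains $h_i$, noise variance $\sigma_0^2$, shared randomness and an ideal downlink. A *poll* asks a yes/no question and returns the answer of one hidden device, drawn with probability proportional to $h_i^2$. We prove that the minimum expected total transmit energy is $\sigma_0^2/\sum_i h_i^2$ times the minimum number of polls. This holds up to a small constant change in error probability, one extra poll, and a factor polylogarithmic in the numbers of polls and rounds. The factor does not otherwise depend on the number of devices, the gains or the model dimension. The lower bound covers arbitrary nonlinear interactive codes with data-dependent power, and on–off signaling attains the upper bound. We also show that some dependence on the number of rounds is necessary, and we derive consequences for per-device budgets, statistical inference and intrinsic privacy.

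## 1 Introduction

In wireless federated learning (FL), many battery-powered devices train a model through a shared uplink. With over-the-air computation (AirComp), they transmit together and the server observes a noisy sum. Energy plays two roles here. It drains the batteries, and it limits what the server can learn about each device, because a weak signal is hidden by the channel noise.

Zhang, Guo, Fang and Gong [1] use both roles in their scheme PFELS. Each device sparsifies its update, inverts its channel, and lowers its power until the channel noise provides differential privacy (DP). They then optimize the common power level. Their analysis concerns one family of encoders and one learning algorithm. It does not say how much energy a different code or algorithm could save.

The answer depends on how well the devices can cooperate. If all $N$ devices know the same bit, they can beamform and deliver it with total energy of order
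$$E_0:=\frac{\sigma_0^2}{\sum_{i=1}^N h_i^2}. \tag{1}$$
With equal gains, a bit known to only one device costs $N$ times as much. Learning tasks lie between these cases, since local datasets are related but not identical. Capacity arguments charge every bit the first price, and orthogonal digital schemes pay the second. Counting bits therefore leaves a gap of a factor $N$.

In this paper, we close this gap up to polylogarithmic factors, assuming known static gains, shared randomness and an ideal downlink. The right unit is one bit from a random, unidentified device, which we call a poll. Energy of about $E_0$ buys one poll. Our main theorem is the converse: the whole transcript of any $T$-round protocol with expected energy $mE_0$ can be reproduced, to small constant error in total variation, from $(m+1)\,\mathrm{polylog}(m,T)$ polls in expectation.

The converse faces two challenges. The first is that a protocol may spread its energy over far more than $m$ rounds and subcarriers, so the simulator cannot follow it step by step. We instead propose long stretches of the transcript and correct them by rejection sampling. The second is that energy may be concentrated on a few devices, at times determined by their data. A short series of polls misses these devices, although they affect the transcript. We clip the devices at a hierarchy of energy levels and correct rarer, stronger transmissions over longer stretches.

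Our contributions are as follows.

- We simulate every AirComp protocol by polls (Theorem 1) and every polling protocol by on–off AirComp (Theorem 2). This determines the minimum expected energy of every task, up to a small change in error probability and polylogarithmic factors (Theorem 3).
- For tasks with a given prior, we characterize in the same sense the feasible vectors of expected per-device energies (Theorem 4).
- For sufficiently many devices with equal gains and one sample each, we convert one-bit sample complexities into energy limits. We also show that privacy certified by received energy alone makes model selection much harder than it is for a trusted curator.
- We show that the error bound of Theorem 1 is nearly optimal, and that its dependence on the number of rounds cannot be removed entirely.

## 2 Related Work

AirComp-based FL has been combined with sparsification [4] and with power control that obtains DP from channel noise [2], [3]. PFELS [1] uses both. Limits for arbitrary codes are known for particular problems, including function computation [5], the energy–distortion tradeoff of Gaussian sources [6], and convex optimization with one transmitter [8]. Lee, Barnes and Özgür [7] bound the risk of parametric estimation through the capacity of the multiple-access channel. These works do not characterize energy for general tasks.

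The closest result is due to Braverman and Mao [9]. For two parties who take turns on a binary channel with feedback and adjustable noise, they show that energy equals external information cost up to constants. The compression theorem of Barak, Braverman, Chen and Rao [10] then relates energy to communication, up to polylogarithmic factors in the protocol length. Our result can be read as a version of this connection for many simultaneous transmitters. It does not follow from multiparty compression. That compression loses a factor of about $N$ [11], and it produces bits from named devices, which cannot be beamformed. Joseph, Mao and Roth [12] use two-party results of this kind to study local DP.

A poll is the one-bit sampling oracle of statistical query theory [14], applied to the population of devices. That oracle and sequentially interactive local DP are polynomially related to statistical queries [14], [15], and sharp one-bit sample complexities are known for many problems [16], [17].

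Our proof borrows several tools. Blockwise rejection sampling comes from [10], and a different recursive simulation appears in [9]. Silencing a device when its budget runs out is the individual filter of Feldman and Zrnic [18]. Our mean estimator combines random halfspaces [20] with a dyadic split of the range [21]. The Poisson acceptance rule comes from exact simulation of diffusions [22]. The hierarchy of clipping levels and the stopping rule of Lemma 2 are, to our knowledge, new.

## 3 Preliminaries

Logarithms have base 2, $\mathrm{TV}$ is total variation distance, and $C$ denotes absolute constants that may change between occurrences. All maps are measurable. Computation is unrestricted, and all protocols may use public coins.

**Table 1.** Main notation.

| Notation | Definition |
|---|---|
| $N$, $T$, $d$ | Numbers of devices, rounds, and subcarriers per round |
| $W_i$ | State of device $i$: its dataset and private coins |
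| $p$, $I$ | Polling distribution, and an index drawn from it |
| $E_i$, $e_i$ | Transmit energy and normalized received energy of device $i$ |
| $m_p(W)$ | Energy cost given $W=(W_1,\dots,W_N)$ |
| $Q_p(\varepsilon)$ | Polling complexity at error $\varepsilon$ |

### 3.1 Learning Tasks

**Definition 1 (Task).** A task is a set of scenarios. Each scenario specifies a joint distribution of the $N$ datasets and a rule saying which outputs are correct. A protocol has error at most $\varepsilon$ if, in every scenario, its output is correct with probability at least $1-\varepsilon$.

Scenarios that fix the datasets describe worst-case empirical risk minimization. Scenarios with independent samples describe statistical learning. A single scenario describes a Bayesian task.

### 3.2 Polls

**Definition 2 (Poll).** Let $p$ be a probability vector on $\{1,\dots,N\}$ with positive entries. In a $p$-poll, the server chooses functions $q_1,\dots,q_N$ with values in $\{0,1\}$ and receives $q_I(W_I)$, where $I\sim p$ is fresh. The index $I$ is not revealed, and the states do not change.

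The questions may depend on earlier answers. Comparing with a public uniform threshold lets the server ask a device to answer yes with any probability that the device can compute.

The *polling complexity* $Q_p(\varepsilon)$ of a task is the infimum, over polling protocols with error at most $\varepsilon$, of the supremum over scenarios of the expected number of polls.

## 4 Model and Energy Goal

### 4.1 Wireless Communication Model

As in [1], the devices are synchronized, they compensate their phases, and the downlink is ideal. In round $t=1,\dots,T$, device $i$ transmits $x_{i,t}\in\mathbb R^d$. After dividing by $\sigma_0$, the server observes
$$y_t=\sum_{i=1}^N u_{i,t}+z_t,\qquad u_{i,t}=\frac{h_i x_{i,t}}{\sigma_0},\qquad z_t\sim\mathcal N(0,\mathbf I_d). \tag{2}$$
The gains $h_i>0$ are known and the noise vectors are independent. The signal $x_{i,t}$ is an arbitrary function of $W_i$, the public coins and $y_{<t}$. The *transcript* consists of the public coins and $y_1,\dots,y_T$, and the output is a function of it. There is no peak-power constraint.

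### 4.2 Energy Goal and Intrinsic Privacy

Let $E_i=\sum_t\|x_{i,t}\|^2$ and $e_i=\sum_t\|u_{i,t}\|^2=h_i^2E_i/\sigma_0^2$. For a polling distribution $p$, define
$$m_p(W)=\mathbb E\Big[\sum_{i=1}^N \frac{e_i}{p_i}\,\Big|\,W\Big]. \tag{3}$$
A protocol has *$p$-cost* at most $m$ if $\mathbb E\,m_p(W)\le m$ in every scenario. Every positively weighted sum of energies is a multiple of such a cost. In particular,
$$p_i=\frac{h_i^2}{\sum_j h_j^2}\quad\Longrightarrow\quad \sum_i\frac{e_i}{p_i}=\frac{1}{E_0}\sum_i E_i. \tag{4}$$
Our goal is to find the least $p$-cost of a task.

The proofs use only the received signals $u_{i,t}$. Statements about the $e_i$ therefore remain valid when the gains vary between rounds, as in [1], provided they are nonzero, publicly known and independent of the data.

If $e_i\le 2\rho$ on every run, the transcript satisfies $\rho$-zero-concentrated DP with respect to replacing device $i$ by a silent device [18], [19]. We call this guarantee *energy-certified privacy*. It uses no artificial noise and no amplification by sampling.

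## 5 Simulating AirComp by Polls

In this section, we construct a simulator for a given $T$-round protocol, a distribution $p$ and an integer $n\ge2$. The server first draws the protocol's public coins. We condition on these coins and on $W$.

### 5.1 Signals and Clipping

A *signal* $v$ with horizon $H$ is a family of maps $v_{i,t}(y_{<t})\in\mathbb R^d$, for $t\le H$, such that device $i$ can evaluate its own maps on any history. A bar denotes the average over $I\sim p$, so $\bar v_t=\mathbb E_I v_{I,t}$. Let $P_v$ be the law of the process $y_t=\bar v_t+z_t$, and put
$$A_i(t)=\sum_{s\le t}\|v_{i,s}\|^2,\qquad a(t)=\mathbb E_I A_I(t).$$
Both quantities are determined by $y_{<t}$. The given protocol corresponds to $v_{i,t}=u_{i,t}/p_i$, for which $a(T)=\sum_i e_i/p_i$.

To *clip $v$ at $L$*, multiply each $v_{i,t}$ by a factor in $[0,1]$ so that $A_i(t)$ becomes $\min\{A_i(t),L\}$. Each device can do this on its own.

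**Lemma 1 (Clipping Error).** If $v'$ is $v$ clipped at $L$ and $m=\mathbb E_{P_v}a(H)$, then $\mathrm{TV}(P_v,P_{v'})\le(2m+\tfrac12)/\sqrt L$.

*Proof.* See Appendix A. ∎

For a large absolute constant $C_0$, set
$$\Lambda=\lceil C_0\log(nT)\rceil,\qquad \delta=1/\Lambda,\qquad M_j=\Lambda^{j-5},\qquad L_j=\Lambda^5M_j^2. \tag{5}$$
Let $J$ be the least index with $M_J\ge4n$. Level $j$ will produce stretches with average energy about $M_j$, in which one device may spend up to $L_j\ge M_j$.

A signal is *$j$-admissible* if its horizon is at most $2^\Lambda$ and, on every path, each device has energy at most $M_0/2$ per round and at most $L_j$ in total. For large $C_0$ we have $J<\Lambda$ and $\sqrt{L_j/M_j}\le2^{\Lambda-1}$ for $0\le j\le J$.

We call a quantity *negligible* if it is at most $(n\Lambda)^Ce^{-\Lambda/C}$, with $C$ independent of $C_0$. This property survives square roots and multiplication by fixed powers of $n\Lambda$. We fix $C_0$ at the end.

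### 5.2 Two Polling Subroutines

The first subroutine decides where a stretch ends. Testing every round is too expensive. Ordinary bisection with noisy tests makes the endpoint depend on later rounds, which would invalidate rejection sampling. We avoid this by giving lower thresholds to rounds on coarser dyadic grids.

Let $v$ be $j$-admissible, $g=M_j/(3\Lambda^2)$ and $a^*(t)=\min\{a(t),2M_j\}$. For $1\le t<H$, the *test at $t$* makes $\lceil C\Lambda^{10}M_j\rceil$ polls in which device $i$ answers yes with probability $A_i(t)/L_j$. Its estimate is $L_j$ times the fraction of yes answers, capped at $2M_j$. The test *fires* if the estimate is at least
$$c_t=M_j+3g\,(\Lambda-\nu(t)), \tag{6}$$
where $2^{\nu(t)}$ is the largest power of 2 dividing $t$.

For the analysis, the *ideal test* first moves the estimate to the nearest point of $[a^*(t)-g,\,a^*(t)+g]$. Attach an independent ideal test to every round $t<H$. Let $\tau$ be the first round whose ideal test fires, or $H$ if none does. This is a randomized stopping time. Write $P_v^{(j)}$ for the law of $(\tau,y_{\le\tau})$ under $P_v$.

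**Lemma 2 (Stopping Rule).** The following hold on every path.

1. We have $a(\tau)\le2M_j$, and either $\tau=H$ or $a(\tau)\ge M_j$.
2. Suppose $t^*=H$ or $a(t^*)\ge(1+2/\Lambda)M_j$. Then $\tau\le t^*$. Given the path up to $t^*$, the server can find $\tau$ with $C\Lambda^{11}M_j$ polls, except with negligible probability. The search never returns a round after $t^*$.

*Proof.* See Appendix B. ∎

The second subroutine estimates an average. Its cost is linear in the largest norm, which is what permits $L_j$ to grow like $M_j^2$.

**Lemma 3 (Mean Estimation).** Let $s>0$ and $1\le R/\sqrt V\le2^{\Lambda-1}$. Suppose the devices hold vectors $w_i$, of any common dimension, with $\|w_i\|\le R$ and $\mathbb E_I\|w_I\|^2\le V$. With a fixed number of polls, at most $C\Lambda^4(1+V/s^2+R/s)$, the server obtains an unbiased estimate $\hat w$ of $\bar w$. For each fixed unit vector $u$, the error $\langle u,\hat w-\bar w\rangle$ has variance at most $s^2$ and exceeds $s$ in absolute value with negligible probability.

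*Proof.* See Appendix C. ∎

### 5.3 Proposed Simulator

**Algorithm 1: $\mathrm{Sim}_j$.** The input is a $j$-admissible signal $v$. Repeat the following trial independently until it accepts.

1. **Propose.** If $j=0$, set $v'=0$ and draw pure noise up to the horizon. If $j\ge1$, call $\mathrm{Sim}_{j-1}$ successively $\Lambda+2$ times, stopping early at the horizon. Each call extends the path. Its input is the continuation of $v$ from the current endpoint, clipped at $L_{j-1}$ with energy counted from that endpoint. Let $v'$ be the concatenation of these clipped signals.
2. **Cut.** Find the level-$j$ stopping time $\tau$ of $v$ by Lemma 2, and discard later rounds. From now on, stack all vectors over rounds $1,\dots,\tau$. Put $\Delta_i=v_i-v_i'$ and $w_i=(v_i+v_i')/2$.
3. **Estimate.** Draw $K\sim\mathrm{Poisson}(2\delta)$ and generate $K$ independent values $\xi$ as follows.
   - Obtain $\hat w$ from Lemma 3 with $V=2M_j$, $R=\sqrt{2L_j}$ and $s=1$.
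   - Device $i$ computes $S_i=\langle\Delta_i,y-\hat w\rangle$ and $r_i=\max\{\|\Delta_i\|,\sqrt{M_j}\}$. It sets $S_i'=S_i$ if $|S_i|\le6\sqrt\Lambda\,r_i$, and $S_i'=0$ otherwise.
   - Obtain an estimate $\xi_0$ of $\mathbb E_IS_I'$ from Lemma 3 with $V=108\Lambda M_j$, $R=\sqrt{108\Lambda L_j}$ and $s=\delta/2$. Let $\xi$ be the point of $[-\delta,\delta]$ nearest to $\xi_0$.
4. **Accept.** Each value passes independently with probability $(\xi+\delta)/(2\delta)$. If all pass, return $(\tau,y_{\le\tau})$.

## 6 Accuracy and Cost Analysis

We first analyze one trial, then the recursion, and finally the whole transcript.

### 6.1 One Trial

A *proposal* consists of $\tau$, the path $y_{\le\tau}$, and the endpoints before $\tau$ of the recursive calls. Let $\mathsf Q$ be its law when each call has exactly its intended law $P^{(j-1)}$ and the tests are ideal. A call that ends before the horizon adds at least $M_{j-1}$ to $a$. Since $(\Lambda+2)M_{j-1}=(1+2/\Lambda)M_j$, the hypothesis of Lemma 2(2) holds at the end of the proposed path.

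We can therefore generate $\mathsf Q$ round by round. Draw $y_t\sim\mathcal N(\bar v_t',\mathbf I_d)$, and use fresh ideal tests to decide whether the current call ends and whether $t=\tau$. Let $\mathsf P$ be the law obtained by replacing $\bar v_t'$ with $\bar v_t$ and keeping the same test rules.

Under $\mathsf P$, neither the mean of $y_t$ nor the level-$j$ test depends on the call endpoints. Thus $(\tau,y_{\le\tau})$ has law $P_v^{(j)}$. The test probabilities cancel in the likelihood ratio, so
$$\frac{d\mathsf P}{d\mathsf Q}=e^\ell,\qquad \ell=\langle\bar\Delta,\,y-\bar w\rangle. \tag{7}$$

**Lemma 4 (Acceptance Probability).** Every proposal is accepted with a probability $\alpha\ge e^{-2\delta}$, and $\mathbb E_{\mathsf Q}|\alpha-e^{\ell-\delta}|$ is negligible.

*Proof.* Let $\ell'=\mathbb E[\xi\mid\text{proposal}]\in[-\delta,\delta]$. The Poisson generating function gives
$$\alpha=\exp\Big(2\delta\Big(\frac{\ell'+\delta}{2\delta}-1\Big)\Big)=e^{\ell'-\delta}\ge e^{-2\delta}.$$
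We now compare $\ell'$ with $\ell$ under $\mathsf Q$.

*Step 1: the correction is small.* Clipping only shrinks vectors, so $\|\Delta_i\|^2$ and $\|w_i\|^2$ are at most $A_i(\tau)\le L_j$. Their averages are at most $2M_j$. Hence $\mathbb E_Ir_I^2\le3M_j$, and both uses of Lemma 3 are valid.

Let $j\ge1$. If $\Delta_{i,t}\ne0$, device $i$ has used clipped energy $L_{j-1}$ in the current call by round $t$. The average clipped energy in that call is at most $2M_{j-1}$. Such devices therefore have $p$-mass at most $2M_{j-1}/L_{j-1}$. By Cauchy–Schwarz in each round,
$$\|\bar\Delta\|^2\le\frac{2M_{j-1}}{L_{j-1}}\sum_{t\le\tau}\mathbb E_I\|v_{I,t}\|^2\le\frac{4M_{j-1}M_j}{L_{j-1}}=4\Lambda^{-4}. \tag{8}$$
For $j=0$, the same bound follows from $\|\bar\Delta\|^2\le2M_0$.

*Step 2: truncating $S_i$ has negligible effect.* Put $z=y-\bar v'$, so that
$$y-\hat w=z-\tfrac12\bar\Delta+(\bar w-\hat w). \tag{9}$$
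Under $\mathsf Q$, each $z_t$ is standard Gaussian given the past, and $\Delta_{i,t}\mathbf 1\{t\le\tau\}$ is determined by the past. Thus, for each fixed $\lambda$,
$$\mathbb E_{\mathsf Q}\exp\big(\lambda\langle\Delta_i,z\rangle-\tfrac12\lambda^2\|\Delta_i\|^2\big)=1. \tag{10}$$
Fix $r>0$ and take $\lambda=\pm\sqrt\Lambda/r$. By Markov's inequality, except with probability $2e^{-\Lambda}$,
$$|\langle\Delta_i,z\rangle|\le\sqrt\Lambda\,\big(r+\|\Delta_i\|^2/(2r)\big). \tag{11}$$
Take a union bound over $r=2^l\sqrt{M_j}$ with $0\le l<\Lambda$. One of these values lies in $[r_i,2r_i]$, so $|\langle\Delta_i,z\rangle|\le3\sqrt\Lambda\,r_i$ except with negligible probability.

By (8) and Lemma 3, each of the other two terms in (9) contributes at most $\|\Delta_i\|$ to $|S_i|$, again except with negligible probability. Hence $\Pr[S_i\ne S_i']$ is negligible, uniformly in $i$. Each of the three contributions has second moment at most $L_j$, so $\mathbb ES_i^2\le9L_j$. By Cauchy–Schwarz,
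$$\mathbb E|S_I-S_I'|\ \text{ is negligible}. \tag{12}$$
We have averaged over devices and taken no union bound over them, so $N$ does not enter.

*Step 3: truncating $\xi_0$ has negligible effect.* Equations (10) and (11) also hold for $\bar\Delta$. With $r=2\Lambda^{-2}$, they give $|\langle\bar\Delta,z\rangle|\le3\Lambda^{-3/2}$ except with negligible probability. Now
$$\ell=\langle\bar\Delta,z\rangle-\tfrac12\|\bar\Delta\|^2,\qquad \mathbb E_IS_I=\ell+\langle\bar\Delta,\bar w-\hat w\rangle.$$
For large $\Lambda$, both are at most $\delta/4$ in absolute value, except with negligible probability. By (12) and Markov's inequality, $|\mathbb E_IS_I'|\le\delta/2$ with the same exception. Lemma 3 then shows that $\Pr[\xi\ne\xi_0]$ is negligible. Since $\mathbb E\xi_0^2\le1+108\Lambda L_j$, so is $\mathbb E|\xi-\xi_0|$.

*Step 4: conclusion.* Both estimates from Lemma 3 are conditionally unbiased. Therefore
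$$\mathbb E_{\mathsf Q}|\ell'-\ell|\le\mathbb E|\xi-\xi_0|+\mathbb E|S_I-S_I'|,$$
which is negligible. On $\{|\ell|\le\delta\}$ we have $|e^{\ell'}-e^\ell|\le2|\ell'-\ell|$. The complementary event has negligible probability. Its contribution is negligible by Cauchy–Schwarz, because (10) for $\bar\Delta$ with $\lambda=2$, together with (8), gives $\mathbb E_{\mathsf Q}e^{2\ell}\le e^{4\Lambda^{-4}}$. ∎

### 6.2 The Whole Transcript

**Lemma 5 (Recursion).** For every $J$-admissible signal $v$, the output of $\mathrm{Sim}_J$ is within negligible distance of $P_v^{(J)}$. The expected number of polls is at most $C\Lambda^{12}M_J$.

*Proof.* Let $\epsilon_j$ and $\kappa_j$ be the worst-case distance and expected number of polls at level $j$, with $\epsilon_{-1}=\kappa_{-1}=0$.

Replace the calls and tests of a trial by their ideal versions, one at a time. By Lemmas 2 and 4, the sub-probability measure $\mu$ of accepted outputs satisfies
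$$|\mu(B)-e^{-\delta}P_v^{(j)}(B)|\le(\Lambda+2)\epsilon_{j-1}+\zeta$$
for every event $B$, where $\zeta$ is negligible uniformly in $j$. The output law is $\mu$ divided by its total mass, which is at least $e^{-2\delta}\ge1/2$. Hence
$$\epsilon_j\le4\big((\Lambda+2)\epsilon_{j-1}+\zeta\big)\le\Lambda^2\epsilon_{j-1}+4\zeta.$$
Since $\Lambda^J=\Lambda^5M_J\le4n\Lambda^6$, the distance $\epsilon_J$ is negligible.

The search costs $C\Lambda^{11}M_j$ polls. Each value $\xi$ costs $C\Lambda^9M_j$ polls, by Lemma 3 and $M_j\ge\Lambda^{-5}$. The expected number of trials is at most $e^{2\delta}$, whether or not the subroutines err. Wald's identity gives
$$\kappa_j\le e^{2/\Lambda}\big((\Lambda+2)\kappa_{j-1}+C\Lambda^{11}M_j\big),\qquad\text{so}\qquad \frac{\kappa_j}{M_j}\le e^{4/\Lambda}\Big(\frac{\kappa_{j-1}}{M_{j-1}}+C\Lambda^{11}\Big).$$
There are at most $\Lambda$ levels, so $\kappa_J\le C\Lambda^{12}M_J$. ∎

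**Theorem 1 (Polls Simulate AirComp).** For every $T$-round protocol on channel (2), every $p$ and every integer $n\ge2$, there is a $p$-polling protocol with the following properties. For every $W$, it makes at most $Cn\log^{13}(nT)$ polls in expectation, and its output is within total variation distance
$$\frac{m_p(W)+1}{n}$$
of the transcript given $W$.

*Proof.* Let $m=\mathbb E\,a(T)$, given $W$ and the public coins. Clip the protocol's signal at $L_J$. Split each round into $B=\lceil2L_J/M_0\rceil$ subrounds, each carrying the clipped signal divided by $\sqrt B$. The sum of the subround outputs, divided by $\sqrt B$, has the law of the unsplit output and is used as the history. Energies are unchanged. For large $C_0$ we have $TB\le2^\Lambda$, so the new signal is $J$-admissible.

Run $\mathrm{Sim}_J$. If it reaches the horizon, output the reconstructed transcript, and otherwise output anything. By Lemma 5 and $M_J\le4n\Lambda$, the expected number of polls is at most $Cn\Lambda^{13}$. Choose $C_0$ so that $\epsilon_J\le1/(4n)$.

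Couple the original and clipped transcripts using Lemma 1. If they agree and $a(T)<M_J$, the ideal stopping time is the horizon. The total error is therefore at most
$$\frac1{4n}+\frac{2m+1/2}{\sqrt{L_J}}+\frac m{M_J}\le\frac{m+1}{n}.$$
Averaging over the public coins completes the proof. ∎

## 7 Energy-Optimized Power Control

We now implement polls over the air. A poll reveals a rare answer at little cost, so the amplitude must adapt to the unknown fraction of yes answers.

**Theorem 2 (AirComp Simulates Polls).** Consider a $p$-polling protocol that never makes more than $n\ge1$ polls and makes $n(W)$ polls in expectation given $W$. For $\eta\in(0,1/2)$, there is an on–off AirComp protocol with $d=1$ and at most $Cn\log(n/\eta)$ rounds such that, for every $W$:

- its output is within distance $\eta$ of that of the polling protocol;
- it uses the channel at most $4(n(W)+1)$ times in expectation;
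- $m_p(W)\le C(n(W)+1)\log(n/\eta)$.

*Proof.* Put $b=\lceil\log(2n^2/\eta)\rceil$ and $\gamma=64\sqrt b$. Consider a poll whose answer has mean $q$. In a *level-$l$ measurement*, each device whose answer is yes sends $u_i=2^l\gamma p_i$, and the others are silent. The server obtains $2^lq+z/\gamma$ at cost $\sum_iu_i^2/p_i=4^l\gamma^2q$.

First make a level-0 measurement. If the result exceeds $1/2$, negate the question and the final answer, and let $q$ denote the new mean. Then do the following for $l=0,\dots,b-1$.

1. Make a level-$l$ measurement.
2. If the result is at least $1/4$, measure again. Answer 1 with probability equal to the new result, clipped to $[0,1]$, and stop.
3. Otherwise toss a fair coin. On tails, answer 0 and stop. On heads, go to the next level.

If level $b$ is reached, answer 0. The procedure makes at most $b+2$ measurements, and at most 4 in expectation.

Suppose first that each noise term $z/\gamma$ is conditioned to lie in $[-1/16,1/16]$. It still has mean zero. We claim that $2^lq\le3/4$ whenever level $l$ is reached. Initially $q\le9/16$, and moving on from level $l$ implies $2^lq<5/16$, which proves the claim. In step 2 we have $2^lq\in[3/16,3/4]$, so no clipping occurs and the answer has mean $2^lq$.

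If level $b$ answered with mean $2^bq$, backward induction would give mean $2^lq$ from every level $l$ that can be reached. Level $b$ is reached with probability at most $2^{-b}$, so the actual answer has mean within $2^{-b}$ of $q$. Level $l$ is reached with probability at most $2^{-l}$, so the expected cost is at most
$$\gamma^2+\sum_{l:\,2^lq\le3/4}2^{-l}\cdot2\cdot4^l\gamma^2q\le4\gamma^2.$$

The true noise can be coupled to the conditioned noise except with probability $(b+2)2^{-5b}\le2^{-b}$. Since the cost never exceeds $(b+2)4^b\gamma^2$, this event adds at most $\gamma^2$ to the expected cost. Each poll thus has expected cost at most $5\gamma^2$ and error at most $2^{1-b}\le\eta/n^2$, given any history. The total error is at most $\eta/n$, so the expected number of simulated polls is at most $n(W)+1$. ∎

**Theorem 3 (Minimum Energy of a Task).** Fix a task, a distribution $p$, an error $\varepsilon$ and $\eta\in(0,1/2)$.

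(a) If a $T$-round protocol has error at most $\varepsilon$ and $p$-cost at most $m$, then
$$Q_p(\varepsilon+\eta)\le C\,\frac{m+1}{\eta}\,\log^{13}\frac{T(m+1)}{\eta}.$$

(b) If $Q=Q_p(\varepsilon)$ is finite, some on–off protocol has error at most $\varepsilon+\eta$ and $p$-cost at most
$$C(Q+1)\log\frac{Q+1}{\eta}.$$
It uses the channel at most $C(Q+1)$ times in expectation and has at most $C\frac{Q+1}{\eta}\log\frac{Q+1}{\eta}$ rounds.

For $p_i\propto h_i^2$, the $p$-cost is the expected total transmit energy divided by $E_0$.

*Proof.* For (a), apply Theorem 1 with $n=\lceil(m+1)/\eta\rceil$ and average over $W$ in each scenario. For (b), take a polling protocol with at most $Q+1$ expected polls. Stopping it after $\lceil2(Q+1)/\eta\rceil$ polls adds at most $\eta/2$ to its error. Apply Theorem 2 with $\eta/2$. The last sentence is (4). ∎

For total energy, an active device in this scheme transmits with amplitude proportional to $h_i$, whereas channel inversion uses $1/h_i$. The theorem also shows that, with the stated slack, about $Q$ channel uses suffice for near-minimum energy, however large the model is.

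We next give each device its own budget $\beta_i>0$ for $\mathbb Ee_i$. Write $\beta(p)=\sum_i\beta_i/p_i$ and $B_\beta=2N\sum_i\beta_i$, and define the *load*
$$\mathcal L(\beta,\varepsilon)=\sup_{p:\ \beta(p)\le B_\beta}\ \frac{Q_p(\varepsilon)}{\beta(p)}.$$

**Theorem 4 (Energy Region).** Consider a task with a single scenario, budgets with $\sum_i\sqrt{\beta_i}\ge1$, and $\eta\in(0,1/2)$.

(a) If a $T$-round protocol has error at most $\varepsilon$ and $\mathbb Ee_i\le\beta_i$ for all $i$, then $\mathcal L(\beta,\varepsilon+\eta)\le(C/\eta)\log^{13}(TB_\beta/\eta)$.

(b) If $\mathcal L(\beta,\varepsilon)\le1$, some protocol has error at most $\varepsilon+\eta$ and $\mathbb Ee_i\le C\beta_i\log(B_\beta/\eta)$ for all $i$.

*Proof.* By Cauchy–Schwarz, $\beta(p)\ge(\sum_i\sqrt{\beta_i})^2\ge1$. Part (a) is then Theorem 3(a) with $m=\beta(p)$.

For (b), let $\pi$ be any probability vector on the devices. Put
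$$\pi_i'=\tfrac12(\pi_i+1/N),\qquad S=\sum_i\beta_i/\pi_i',\qquad p_i=\frac{\beta_i}{S\pi_i'}.$$
Then $\beta(p)=S\le B_\beta$, so $Q_p(\varepsilon)\le S$. Theorem 3(b) gives a protocol with $\sum_i\mathbb Ee_i/p_i\le SF$, where $F=C\log(B_\beta/\eta)$. This implies $\sum_i\pi_i\,\mathbb Ee_i/\beta_i\le2F$.

The vectors $(\mathbb Ee_i/\beta_i)_i$ of finite-energy protocols with error at most $\varepsilon+\eta$ form a convex set, because protocols can be mixed with public coins. Suppose this set missed $\{x:x_i<3F\text{ for all }i\}$. A separating hyperplane would give a probability vector $\pi$ with $\sum_i\pi_ix_i\ge3F$ on the whole set, which is a contradiction. ∎

## 8 Applications and Tightness

In this section, all gains equal $h$ and $p$ is uniform, so $E_0=\sigma_0^2/(Nh^2)$.

### 8.1 Energy of Statistical Inference

Suppose each device holds one independent sample from an unknown distribution, and correctness depends only on that distribution. In a *one-bit protocol*, users with fresh samples speak in turn, and each sends one bit that may depend on earlier bits and public coins. Let $S(\varepsilon)\ge1$ be the number of users needed for error $\varepsilon$.

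**Lemma 6 (Devices and Fresh Samples).** For a protocol with at most $n$ polls, answering each poll with a fresh sample and fresh private coins changes the law of its output by at most $4(n/N)^{1/3}$.

*Proof.* See Appendix D. ∎

**Corollary 1.** For each $\eta\in(0,1/2)$ there is a constant $C_\eta$ such that the following hold.

(a) A $T$-round protocol with error at most $\varepsilon$ and expected total energy at most $mE_0$ satisfies
$$\min\{N,S(\varepsilon+\eta)\}\le C_\eta(m+1)\log^{13}\big(T(m+2)\big).$$

(b) If $N\ge C_\eta S(\varepsilon)$, expected total energy $C_\eta E_0\,S(\varepsilon)\log(2S(\varepsilon))$ suffices for error $\varepsilon+\eta$.

*Proof.* For (a), Theorem 3(a) and Markov's inequality give a polling protocol with error at most $\varepsilon+\eta/2$ that never exceeds $n=O_\eta((m+1)\log^{13}(T(m+2)))$ polls. Either $N\le(8/\eta)^3n$, or Lemma 6 turns it into a one-bit protocol with error at most $\varepsilon+\eta$. For (b), run a one-bit protocol as a polling protocol, and apply Lemma 6 and Theorem 2. ∎

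Consider distributions on $k$ symbols, small accuracy $\alpha$, and a fixed error probability at most $1/100$. Learning the distribution to distance $\alpha$ has $S=\Theta(k^2/\alpha^2)$, and testing uniformity at distance $\alpha$ has $S=\Theta(k/\alpha^2)$ [16, Corollaries 4 and 8], [17]. Take error $1/200$ and $N\ge CS$, and limit the rounds to a sufficiently large fixed polynomial in $k/\alpha$. Up to polylogarithmic factors in $k/\alpha$, the minimum expected total energies are then
$$\frac{\sigma_0^2}{Nh^2}\cdot\frac{k^2}{\alpha^2}\quad\text{for learning},\qquad\frac{\sigma_0^2}{Nh^2}\cdot\frac{k}{\alpha^2}\quad\text{for testing}.$$
Counting the bits that must reach the server cannot give these bounds. The two tasks can be solved from $O(k/\alpha^2)$ and $O(\sqrt k/\alpha^2)$ raw samples, respectively.

### 8.2 A Limit of Intrinsic Privacy

Let $N$ be even, and let each device hold a loss in $\{0,1\}$ for each of $k\ge2$ candidate models. The server must select a model whose average loss is within $1/4$ of the best. A trusted curator achieves constant error under $\rho$-zero-concentrated DP with $N=O(1+\log k/\sqrt\rho)$ devices, using the exponential mechanism [19], [24].

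**Corollary 2.** A $T$-round protocol with energy-certified privacy $\rho$ that solves this task on all datasets with error at most $1/4$ satisfies
$$N^2\rho+1\ge\frac{k}{C\log^{13}(kT)}.$$

*Proof.* Let Alice and Bob hold subsets of $\{1,\dots,k\}$. Give half of the devices zero loss exactly on Alice's set, and the other half zero loss exactly on Bob's. If the sets intersect, every correct output is a common element, which the players can check with two bits. Each poll costs them one bit. Set disjointness needs $\Omega(k)$ bits at any fixed error below $1/2$ [23]. Truncating by Markov's inequality gives $Q_p(1/3)=\Omega(k)$. The protocol has $p$-cost at most $2\rho N^2$, so Theorem 3(a) applies. ∎

### 8.3 Tightness of the Simulation

**Proposition 1.**

(a) For $1\le m\le n$, there is a one-round protocol with $m_p(W)\le m$ for all $W$ such that every simulator making at most $n$ expected polls on each input has error at least $m/(100n)$ on some input.

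(b) For every large $k$, there is a two-device task that can be solved with error $1/100$ at $p$-cost $O(k)$, yet has $Q_p(1/3)=\Omega(2^k)$. Hence $T$ cannot be removed from Theorems 1 and 3(a).

*Proof.* For (a), let $N=\lceil100n^2/m\rceil$. Device 1 sends $u=0$ or $u=\sqrt{m/N}$ according to its input bit, and the others are silent. The two transcripts are at distance at least $\frac13\sqrt{m/N}\ge m/(31n)$. The two runs of a simulator can be coupled until device 1 is polled, which happens with probability at most $n/N\le m/(100n)$. On one input the error is at least $\frac12(\frac1{31}-\frac1{100})\frac mn\ge\frac{m}{100n}$.

For (b), we use the hidden layers problem, as Joseph, Mao and Roth [12] do for local DP. Each of two players holds one layer of a $2^{4k}$-ary tree, with a marked child for each vertex in that layer. One layer is even and the other is odd. They must find a leaf whose path follows both markings. Ganor, Kol and Raz [13] proved that, for a suitable finite depth, constant success probability requires $\Omega(2^k)$ bits of communication. This bounds the number of polls.

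Over the air, use one round per layer and one subcarrier per child. A device transmits only in its own layer, with received amplitude $C\sqrt k$ on the marked child of the current vertex. The server follows the largest received coordinate. By a union bound over Gaussian tails, both marked steps are followed with probability at least $0.99$. The cost is $O(k)$. ∎

## 9 Conclusion

On a Gaussian multiple-access channel with known static gains, shared randomness and an ideal downlink, the minimum expected energy of a task is determined by its polling complexity. The correspondence loses a small constant in error probability and a factor polylogarithmic in the numbers of polls and rounds. Lower bounds for polls thus apply to all wireless codes, and polling algorithms give on–off schemes of nearly the same cost.

We have not optimized the exponent 13. Theorem 2 controls expected energy only and does not by itself provide DP. Characterizing hard per-device budgets, and treating many devices without feedback or channel knowledge, are left for future work.

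## Appendix A: Proof of Lemma 1

Assume $m<\infty$. Clipping changes $v_{i,t}$ only if $A_i(t)>L$. By the Cauchy–Schwarz and Markov inequalities,
$$\|\bar v_t-\bar v_t'\|^2\le\frac{a(t)}L\big(a(t)-a(t-1)\big). \tag{13}$$
Place round $t$ in epoch 0 if $a(t)\le1$, and in epoch $l\ge1$ if $2^{l-1}<a(t)\le2^l$. The epoch is determined by $y_{<t}$. Let $P^l$ use the mean $\bar v_t$ in epochs below $l$ and $\bar v_t'$ afterwards. Then $P^0=P_{v'}$, and $P^l\to P_v$ in total variation.

The laws $P^l$ and $P^{l+1}$ agree with $P_v$ before the first round of epoch at least $l$. For $l\ge1$, such a round exists with probability $P_v[a(H)>2^{l-1}]$. Given the history before that round, the Gaussian chain rule and (13) bound their relative entropy by $4^l/(2L)$ nats. By Pinsker's inequality, their conditional distance is at most $2^{l-1}/\sqrt L$. Summing over $l$,
$$\mathrm{TV}(P_v,P_{v'})\le\frac1{\sqrt L}\Big(\frac12+\sum_{l\ge1}2^{l-1}P_v[a(H)>2^{l-1}]\Big)\le\frac{2m+1/2}{\sqrt L}.\qquad∎$$

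## Appendix B: Proof of Lemma 2

Write $M=M_j$. The thresholds lie in $[M+3g,\,(1+1/\Lambda)M]$. An ideal test therefore fires only if $a(t)\ge M$, and it always fires if $a(t)\ge(1+2/\Lambda)M$. One round adds at most $M_0/2\le M/2$ to $a$, so $a(\tau)\le2M$. This proves part 1 and $\tau\le t^*$.

Suppose the ideal test at $u$ does not fire, so that $a^*(u)<c_u+g$. For any $t<u$ with $\nu(t)<\nu(u)$, the ideal estimate at $t$ is at most
$$a^*(t)+g\le a^*(u)+g<c_u+2g<c_t.$$
Thus the test at $t$ does not fire either.

Now bisect $(0,2^\Lambda]$, maintaining a dyadic interval $(t_0,t_0+2^r]$ that contains $\tau$. Let $u=t_0+2^{r-1}$. If $u\ge t^*$ or the test at $u$ fires, then $\tau\le u$. Otherwise no test in $(t_0,u]$ fires, because every $t\in(t_0,u)$ has $\nu(t)<\nu(u)$. In that case $\tau>u$. So at most $\Lambda$ ideal tests determine $\tau$ exactly. Whatever the test outcomes, $t_0$ stays below $t^*$, and the result is at most $t^*$.

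It remains to compare real and ideal tests. If $a(t)\le2M$, an answer scaled by $L_j$ has mean $a(t)$, variance at most $2L_jM$ and range $L_j$. By Bernstein's inequality, $C\Lambda L_jM/g^2=O(\Lambda^{10}M)$ polls give accuracy $g$ except with probability $2e^{-\Lambda}$. If $a(t)>2M$, the capped estimate stochastically dominates the one for mean $2M$, so the same bound holds. The real and ideal searches thus agree except with probability $2\Lambda e^{-\Lambda}$. ∎

## Appendix C: Proof of Lemma 3

Let $R_l=2^l\sqrt V$. Put device $i$ in class 0 if $\|w_i\|\le R_0$, and in class $l\ge1$ if $R_{l-1}<\|w_i\|\le R_l$. At most $\Lambda$ classes are possible. Each has $R_l\le2R$, and by Markov's inequality its $p$-mass is at most $4V/R_l^2$.

To poll class $l$, draw a public standard Gaussian vector $G$. A device in that class with $\langle w_i,G\rangle>0$ answers yes with probability $\|w_i\|/R_l$. All other devices answer no. For the answer $\chi\in\{0,1\}$, form $X=\sqrt{2\pi}\,R_l\,\chi\,G$. Since $\mathbb E[G\,\mathbf 1\{\langle u,G\rangle>0\}]=u/\sqrt{2\pi}$ for unit $u$,
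$$\mathbb EX=\mathbb E_I\big[w_I\mathbf 1\{I\text{ is in class }l\}\big].$$
The class of $I$ is independent of $G$. For a unit vector $u$ and integers $k\ge2$, this gives
$$\mathbb E|\langle u,X\rangle|^k\le\frac{4V}{R_l^2}\big(\sqrt{2\pi}R_l\big)^k\,\mathbb E|\langle u,G\rangle|^k\le\frac{k!}{2}\,(8\pi V)(CR)^{k-2}.$$

Average $n_0=\lceil C\Lambda^3(V/s^2+R/s)\rceil$ independent copies. By Bernstein's inequality, the error along $u$ is at most a constant times $\sqrt{V\Lambda/n_0}+R\Lambda/n_0$, and hence at most $s/\Lambda$, except with probability $2e^{-\Lambda}$. Its variance is at most $8\pi V/n_0\le s^2/\Lambda$. Summing the independent class estimates gives $\hat w$. ∎

## Appendix D: Proof of Lemma 6

Condition on the public coins. Let $P$ be the law of the answers with fresh samples, and let $P_W$ be their law with the $N$ devices. Given a history, let $q_t$ and $\hat q_t$ be the respective means of the next answer. Let $\omega_t$ be one minus the Hellinger affinity of these two Bernoulli laws. Then
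$$\omega_t\le\frac{(\hat q_t-q_t)^2}{q_t(1-q_t)},$$
and $\omega_t=0$ almost surely if $q_t\in\{0,1\}$. Under $P$ the history is independent of $W$, so $\hat q_t$ has conditional mean $q_t$ and variance at most $q_t(1-q_t)/N$. Therefore $\mathbb E_W\mathbb E_P\sum_t\omega_t\le n/N$.

Put $\theta=(n/N)^{1/3}$. For fixed $W$, let $P_W'$ follow $P_W$ at poll $t$ while $\sum_{s\le t}\omega_s\le\theta^2$, and follow $P$ afterwards. By backward induction, the affinity of $P$ and $P_W'$ is at least $1-\theta^2$. Hence $\mathrm{TV}(P,P_W')\le\sqrt2\,\theta$.

The laws $P_W$ and $P_W'$ can be coupled until the switch. Under $P_W'$, the switch has probability at most $P[\sum_t\omega_t>\theta^2]+\sqrt2\,\theta$. Averaging over $W$ and applying Markov's inequality bounds the total distance by $2\sqrt2\,\theta+n/(N\theta^2)\le4\theta$. ∎
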